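# A Short Proof of Identifiability for Factorized Causal Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

How a cell reacts to a drug depends on the drug, on the cellular context, and on their interaction. The Factorized Causal Representation (FCR) model of Mao et al. (2024) assigns a latent block to each of these effects. Its identifiability theorems state that the interaction block $\mathbf z_{tx}$ is determined component-wise, and that the covariate and treatment blocks $\mathbf z_x$ and $\mathbf z_t$ are determined block-wise. We give short, self-contained proofs of both. Near any point, a suitable contrast of log-densities equals, to second order, the square of a single interaction coordinate. In any competing model the same contrast has no cross terms, and a squared linear form without cross terms involves only one variable. This replaces the system of mixed-derivative equations used in non-linear ICA, and it needs only one derivative of the mixing functions. For the block-wise theorem we examine a sublevel set. We prove it under a weaker hypothesis which, unlike the published one, can be satisfied.

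## 1 Introduction

Single-cell perturbation screens measure gene expression under many combinations of treatments and biological contexts. A latent representation of such data can be interpreted only to the extent that the data determine it, and for general non-linear mixtures they do not (Hyvärinen and Pajunen, 1999).

Mao et al. (2024) showed that a crossed experimental design removes much of this ambiguity. Their main result has two parts. Their Theorem 4.4 identifies each coordinate of $\mathbf z_{tx}$. Its proof differentiates the change-of-variables formula twice, eliminates terms across environments, solves a linear system, and then locates the non-zero entries of a block Jacobian. Their Theorem 4.5 identifies $\mathbf z_x$ and $\mathbf z_t$ by a four-step argument from topology and measure theory.

We prove both parts with less machinery. The main idea is to use the rank hypothesis *before* differentiating. It supplies one scalar function whose Taylor expansion shows that a true interaction coordinate depends on a single estimated coordinate, and also that this coordinate lies in the interaction block. Section 4 states the theorems with their original numbers. Appendix A contains the complete proofs, which rely on no earlier identifiability result.

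## 2 Related Work

**Non-linear ICA with auxiliary variables.** The rank condition on first and second derivatives of log-densities is due to Hyvärinen et al. (2019), as is the linear system of mixed derivatives through which it is usually applied. Kong et al. (2022) adapted that argument to a changing sub-block. Mao et al. (2024) added the double difference across four environments, which we also use. Yi et al. (2026) organize many such results around log-density ratios, and for non-linear ICA they conclude with the rank argument of Hyvärinen et al. Passing from a local to a global permutation by connectedness is standard; see, for example, Lachapelle et al. (2023).

**Hessians at critical points.** At a critical point, the Hessian of a function transforms using only the first derivative of a change of coordinates (Milnor, 1963). The closest use of this fact that we know is by Montagna (2026), who recovers causal graphs by jointly diagonalizing two Hessians of log-density differences at the mean of Gaussian sources. Our observation is that the rank condition produces a critical point at *any* prescribed location, with a Hessian of *rank one*. Neither Gaussianity nor diagonalization is then needed.

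**Block-wise identifiability.** The notion used here comes from von Kügelgen et al. (2021). The variability hypothesis on sets is from Kong et al. (2022), and is also used by Shrestha and Fu (2025) and Timilsina et al. (2026). We keep the starting point of Kong et al.: an event defined by the estimated invariant block has invariant probability. We do not need their topological reformulations, their splitting of the integral, or their Jacobian computation.

## 3 Preliminaries

An *environment* is a pair consisting of a treatment $\mathbf t\in\mathcal T$ and a covariate $\mathbf x\in\mathcal X$. In each environment we observe the law of an outcome $\mathbf y\in\mathcal Y$.

### 3.1 Generative Model

The latent vector $\mathbf z=[\mathbf z_x,\mathbf z_{tx},\mathbf z_t]$ has three blocks, with non-empty index sets $I_x,I_{tx},I_t$. We write $n_{tx}=|I_{tx}|$. The vector takes values in
$$\mathcal Z=\mathcal Z_x\times\mathcal Z_{tx}\times\mathcal Z_t,$$
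a product of $n$ open intervals, such as $\mathbb R^n$. Mao et al. leave the connectedness of $\mathcal Z$ implicit, and Appendix B.3 shows that it is necessary. The model is
$$p(\mathbf z\mid\mathbf t,\mathbf x)=p(\mathbf z_x\mid\mathbf x)\,p(\mathbf z_{tx}\mid\mathbf t,\mathbf x)\,p(\mathbf z_t\mid\mathbf t),\qquad \mathbf y=g(\mathbf z).\tag{1}$$
The mixing function $g:\mathcal Z\to\mathcal Y$ is a $C^1$ diffeomorphism. The set $\mathcal Y$ may be a submanifold of a space of higher dimension.

### 3.2 Model Identifiability

As in the proofs of Mao et al., a *competing model* is a second pair $(\hat p,\hat g)$ of the form (1), with latent vector $\hat{\mathbf z}$, that gives the same law of $\mathbf y$ in every environment. The map
$$h=g^{-1}\circ\hat g$$
is then a $C^1$ diffeomorphism of $\mathcal Z$, and $h(\hat{\mathbf z})$ has the law of $\mathbf z$ in every environment. We therefore set $\mathbf z=h(\hat{\mathbf z})$.

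**Definition 3.1** (*Component-wise Identifiability*). The block $\mathbf z_{tx}$ is component-wise identifiable if every competing model admits a permutation $\pi$ of $I_{tx}$ and invertible scalar functions $\eta_j$ with $z_j=\eta_j(\hat z_{\pi(j)})$ for all $j\in I_{tx}$.

**Definition 3.2** (*Block-wise Identifiability*). A block of $\mathbf z$ is block-wise identifiable if, in every competing model, the corresponding block of $\hat{\mathbf z}$ is an invertible function of it.

## 4 Identifiability Results

We treat the interaction block first (Section 4.1), and then the other two blocks (Section 4.2).

### 4.1 Component-wise identifiability of $\mathbf z_{tx}$

The assumptions are those of Mao et al., with less smoothness.

**Assumption 4.1.** In every environment, $p$ and $\hat p$ are positive and continuous on $\mathcal Z$, and $p$ is twice differentiable.

**Assumption 4.2.** In both models, the latent coordinates are independent within each environment.

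We may thus write $\log p=\sum_k q_k(z_k,\mathbf t,\mathbf x)$ and $\log\hat p=\sum_k\hat q_k(\hat z_k,\mathbf t,\mathbf x)$ in terms of marginal log-densities. By (1), $q_k$ and $\hat q_k$ do not involve $\mathbf t$ when $k\in I_x$, and do not involve $\mathbf x$ when $k\in I_t$.

**Assumption 4.3** (*Experimental Sufficiency*). The design contains a control $(\mathbf t_0,\mathbf x_0)$ and, for $i=1,\dots,2n_{tx}$, the environments $(\mathbf t_i,\mathbf x_i)$, $(\mathbf t_0,\mathbf x_i)$ and $(\mathbf t_i,\mathbf x_0)$.

For a function $F$ of the environment, define the contrast
$$\Delta_iF=F(\mathbf t_i,\mathbf x_i)+F(\mathbf t_0,\mathbf x_0)-F(\mathbf t_0,\mathbf x_i)-F(\mathbf t_i,\mathbf x_0).$$

**Theorem 4.4.** *Let Assumptions 4.1–4.3 hold, and put*
$$\mathbf v(\mathbf z_{tx},\mathbf t,\mathbf x)=\Big[\Big(\frac{\partial q_k}{\partial z_k}\Big)_{k\in I_{tx}},\ \Big(\frac{\partial^2 q_k}{\partial z_k^2}\Big)_{k\in I_{tx}}\Big]\in\mathbb R^{2n_{tx}}.$$
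*If the $2n_{tx}$ vectors $\Delta_i\mathbf v(\mathbf z_{tx})$ are linearly independent at each point of $\mathcal Z_{tx}$, then $\mathbf z_{tx}$ is component-wise identifiable.*

See Appendix A.1 for the proof. It uses the rank condition at one point at a time, so the environments in Assumption 4.3 may be chosen differently at different points.

### 4.2 Block-wise identifiability of $\mathbf z_x$ and $\mathbf z_t$

Call a set of the form $A\times\mathcal Z_{tx}\times\mathcal Z_t$ an *$x$-cylinder*, and a set of the form $\mathcal Z_x\times\mathcal Z_{tx}\times A$ a *$t$-cylinder*. A subset of $\mathcal Z$ is *regular open* if it equals the interior of its closure in $\mathcal Z$. This property is preserved by homeomorphisms and finite intersections. Let $\mathcal S$ be the family of regular open sets that are cylinders of neither kind.

**Theorem 4.5.** *Let the hypotheses of Theorem 4.4 hold. Suppose that for every $S\in\mathcal S$,*
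$$\mathbb P(\mathbf z\in S\mid\mathbf t,\mathbf x)\ne\mathbb P(\mathbf z\in S\mid\mathbf t',\mathbf x)\quad\text{for some }\mathbf t,\mathbf t',\mathbf x,\tag{2}$$
$$\mathbb P(\mathbf z\in S\mid\mathbf t,\mathbf x)\ne\mathbb P(\mathbf z\in S\mid\mathbf t,\mathbf x')\quad\text{for some }\mathbf t,\mathbf x,\mathbf x'.\tag{3}$$
*Then $\mathbf z_x$ and $\mathbf z_t$ are block-wise identifiable.*

See Appendix A.2 for the proof. Mao et al. impose (2) and (3) on *all* non-cylinders of positive probability. Each member of $\mathcal S$ is non-empty and open, so it has positive probability, and Theorem 4.5 implies their statement.

The restriction to regular open sets matters. The complement of a point is a non-cylinder with probability one in every environment, so the published hypothesis, read literally, is never satisfied. Appendix B.1 gives a model that satisfies ours.

## 5 Discussion

The established route to Theorem 4.4 applies the second-order chain rule to obtain, for all $k\ne l$, the system
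$$\sum_{j\in I_{tx}}\big[(\Delta_iq_j'')\,\partial_kh_j\,\partial_lh_j+(\Delta_iq_j')\,\partial_k\partial_lh_j\big]=0,\qquad i=1,\dots,2n_{tx}.$$
Half of its unknowns are second derivatives of $h$, which play no role in the conclusion. Once the system is solved, a further argument must place the surviving partial derivatives in the correct block.

Our proof uses the same rank condition in its dual form: the contrasts span $\mathbb R^{2n_{tx}}$, so we can choose a convenient one. The system is never formed, and the location of the block comes from the same Taylor expansion. As a result we need one derivative of $h$ and none of $\hat p$. The system above needs two derivatives of $h$, and its derivation in Mao et al. uses three.

Theorem 4.4 applies to finite designs. The hypothesis of Theorem 4.5, even in our weaker form, requires infinitely many environments (Appendix B.2). A block-wise guarantee for a finite screen therefore needs a different hypothesis.

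# Appendix

## A Proof of Theorems

### A.1 Proof of Theorem 4.4

*Proof.* Fix $j\in I_{tx}$. We form a scalar contrast, use it to show that $\nabla h_j$ has exactly one non-zero entry at each point, and conclude by connectedness.

**Step 1 (A scalar identity).** The change-of-variables formula gives
$$\log\hat p(\mathbf w\mid\mathbf t,\mathbf x)=\log p(h(\mathbf w)\mid\mathbf t,\mathbf x)+\log|\det Dh(\mathbf w)|.$$
Both sides are continuous, so this holds at every $\mathbf w\in\mathcal Z$. Any linear combination $L=\sum_ic_i\Delta_i$ annihilates terms that do not involve $\mathbf t$ and terms that do not involve $\mathbf x$. Applying $L$ therefore leaves
$$\sum_{k\in I_{tx}}(L\hat q_k)(w_k)=\sum_{k\in I_{tx}}(Lq_k)(h_k(\mathbf w)).\tag{4}$$

**Step 2 (A square without cross terms).** Fix $\mathbf w^*\in\mathcal Z$, and put $\mathbf z^*=h(\mathbf w^*)$ and $\mathbf a=\nabla h_j(\mathbf w^*)$. The vectors $\Delta_i\mathbf v(\mathbf z^*_{tx})$ span $\mathbb R^{2n_{tx}}$, so we can choose the constants $c_i$ such that, for all $k\in I_{tx}$,
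$$(Lq_k)'(z_k^*)=0,\qquad (Lq_k)''(z_k^*)=\begin{cases}2,&k=j,\\0,&k\ne j.\end{cases}$$
Let $\Phi(\mathbf u)$ be the value of (4) at $\mathbf w^*+\mathbf u$ minus its value at $\mathbf w^*$. Since $h(\mathbf w^*+\mathbf u)-\mathbf z^*=O(\|\mathbf u\|)$, Taylor's theorem for the functions $Lq_k$ on the right side gives
$$\Phi(\mathbf u)=\big(h_j(\mathbf w^*+\mathbf u)-z_j^*\big)^2+o(\|\mathbf u\|^2)=(\mathbf a\cdot\mathbf u)^2+o(\|\mathbf u\|^2).\tag{5}$$
The left side of (4) is a sum of one-variable functions of the coordinates in $I_{tx}$. Hence, for small $s$ and standard basis vectors $\mathbf e_k$,
$$\Phi(s\mathbf e_k)=0\quad(k\notin I_{tx}),\qquad \Phi(s\mathbf e_k+s\mathbf e_l)=\Phi(s\mathbf e_k)+\Phi(s\mathbf e_l)\quad(k\ne l).$$
Substitute (5), divide by $s^2$, and let $s\to0$. This gives $a_k=0$ for $k\notin I_{tx}$, and $a_ka_l=0$ for $k\ne l$. Also $\mathbf a\neq\mathbf 0$, because it is a row of the invertible matrix $Dh(\mathbf w^*)$. So $\mathbf a$ has exactly one non-zero entry, and its index lies in $I_{tx}$.

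**Step 3 (From local to global).** By Step 2, the open sets $\{\partial_kh_j\ne0\}$, for $k\in I_{tx}$, are disjoint and cover $\mathcal Z$. Since $\mathcal Z$ is connected, one of them is all of $\mathcal Z$. Call its index $\pi(j)$. The other partial derivatives of $h_j$ vanish on the box $\mathcal Z$, so $h_j(\mathbf w)=\eta_j(w_{\pi(j)})$. The derivative of $\eta_j$ never vanishes, so $\eta_j$ is invertible. Finally, no two rows of $Dh$ are proportional, so $\pi$ is injective and hence a permutation of $I_{tx}$. ∎

### A.2 Proof of Theorem 4.5

*Proof.* We show that each estimated block is a function of the corresponding true block, and then that these functions are invertible.

**Step 1 (A sublevel set).** Fix $k\in I_x$ and let $f$ be the $k$-th component of $h^{-1}$, so that $\hat z_k=f(\mathbf z)$. Suppose that $f$ is not a function of $\mathbf z_x$ alone. Then there are points $\mathbf r,\mathbf r'\in\mathcal Z$ and a number $c$ with $\mathbf r_x=\mathbf r'_x$ and $f(\mathbf r)<c<f(\mathbf r')$. The set
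$$S=\{f<c\}=h\big(\{\mathbf w\in\mathcal Z:w_k<c\}\big)$$
is regular open. It contains $\mathbf r$ but not $\mathbf r'$, so it is not an $x$-cylinder. Its probability is $\mathbb P(\hat z_k<c\mid\mathbf x)$, which does not depend on $\mathbf t$. By (2), $S$ must be a $t$-cylinder.

Now recall that $1\in I_x$. Choose $b>r_1$ in the first interval of $\mathcal Z$, and consider the regular open set $S'=S\cap\{z_1<b\}$. Since $S$ is a $t$-cylinder, (1) gives
$$\mathbb P(\mathbf z\in S'\mid\mathbf t,\mathbf x)=\mathbb P(z_1<b\mid\mathbf x)\,\mathbb P(\mathbf z\in S\mid\mathbf t,\mathbf x),$$
which again does not depend on $\mathbf t$. The set $S'$ contains $\mathbf r$, but it contains neither $\mathbf r'$ nor $(b,r_2,\dots,r_n)$. It is therefore a cylinder of neither kind, contradicting (2).

Hence $\hat{\mathbf z}_x=\psi_x(\mathbf z_x)$ for some map $\psi_x$. Exchanging the roles of $x$ and $t$ and using (3) gives $\hat{\mathbf z}_t=\psi_t(\mathbf z_t)$.

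**Step 2 (Invertibility).** Theorem 4.4 gives $\hat{\mathbf z}_{tx}=\psi_{tx}(\mathbf z_{tx})$. Thus $h^{-1}=\psi_x\times\psi_{tx}\times\psi_t$. A product of maps between non-empty sets is bijective only if each factor is, so $\psi_x$ and $\psi_t$ are invertible. ∎

## B Remarks on the Assumptions

The proofs in Appendix A do not depend on this section.

### B.1 A model satisfying all hypotheses

Take one-dimensional blocks, $\mathcal Z=\mathbb R^3$, and $g$ the identity. For $\mathbf x=(\alpha,\beta)\in\mathbb R^2$ and $\mathbf t=(\gamma,\delta)\in\mathbb R^2$, let the coordinates be independent, with the following means and variances:
$$z_x\sim\mathrm{Normal}(\alpha,1),\qquad z_{tx}\sim\mathrm{Normal}(\beta+\gamma,\,e^{\beta\gamma}),\qquad z_t\sim\mathrm{Normal}(\delta,1).$$
Use the origin as the control. The two environments with $\alpha=\delta=0$ and $\beta=\gamma=\pm1$ give the contrasts $(1-e^{-1})\,[z_{tx}\mp2,\ 1]$. These are linearly independent at every point.

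Suppose that a regular open set $S$ violates (2). When $\beta=0$, its probability is $(\mathbf 1_S*\varphi)(\alpha,\gamma,\delta)$, where $\varphi$ is the standard Gaussian density on $\mathbb R^3$. This function is therefore invariant under every translation $\tau\in\{0\}\times\mathbb R^2$. Convolution with $\varphi$ is injective on $L^\infty$, because the Fourier transform of $\varphi$ has no zeros. So $S+\tau$ and $S$ differ by a null set. Open sets that differ by a null set have the same closure, and regularity gives $S+\tau=S$. Hence $S$ is an $x$-cylinder.

The same argument with $\gamma=0$ shows that a regular open set violating (3) is a $t$-cylinder. Every member of $\mathcal S$ therefore satisfies (2) and (3).

### B.2 Finite designs

The polynomial ham sandwich theorem (Stone and Tukey, 1942) implies that, given finitely many absolutely continuous probability measures on $\mathbb R$, there is a non-zero polynomial $R$ such that $\{R>0\}$ has mass $1/2$ under each.

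If $\mathcal T\times\mathcal X$ is finite, apply this to the laws of one coordinate $z_j$ with $j\in I_{tx}$. The interior of the closure of $\{\mathbf z:R(z_j)>0\}$ has probability $1/2$ in every environment. It is a non-empty proper subset of $\mathcal Z$ determined by $z_j$ alone, so it belongs to $\mathcal S$ and violates (2).

### B.3 Connectedness

Restrict the densities of B.1 to $(0,1)^3$ and renormalize, which leaves $\mathbf v$ unchanged. Add to $z_x$ and to $z_{tx}$ two independent variables, each uniform on $\{0,2\}$ and independent of everything else. The new latent space is disconnected, and all other hypotheses of Theorem 4.4 still hold.

Exchanging the two added variables is a smooth involution of this space that preserves the law in every environment. Its interaction coordinate depends on $z_x$. So Theorem 4.4 fails without connectedness.
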